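# Spectrum-Adaptive Newton Methods for Ill-conditioned Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\ell_2$-regularized linear models with smooth convex scalar losses, such as logistic regression. The globalization scheme of Marteau-Ferey, Bach and Rudi uses a number of approximate Newton steps proportional to the norm of the solution, which can reach $\lambda^{-1/2}$ at regularization $\lambda$. Acceleration lowers this to $\lambda^{-1/3}$. We give a randomized scheme that reaches high precision in
$$\widetilde O\Big(\min_{\mu\ge\lambda}\sqrt{\mathsf{df}_\mu+\mu/\lambda}\Big)$$
approximate Newton steps, where $\mathsf{df}_\mu$ is the effective dimension of the data. The bound does not involve the norm of the solution. It adds the interior-point cost of the leading directions to the accelerated-gradient cost of the others, whereas nesting the two methods multiplies them. When the eigenvalues decay as $j^{-\alpha}$, the number of steps is $\widetilde O(\lambda^{-1/(2+2\alpha)})$.

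## 1 Introduction

Many supervised learning methods solve
$$\min_{x\in\mathbb R^d} f_\lambda(x)=f(x)+\frac\lambda2\|x\|^2,\qquad f(x)=\frac1n\sum_{i=1}^n\ell_i(w_i^\top x),\tag{1}$$
where each $\ell_i:\mathbb R\to\mathbb R$ is convex with an $a$-Lipschitz derivative. Newton methods are attractive when $\lambda$ is small, because sketching solves their linear systems at a cost that barely depends on conditioning. The question is how many such systems are needed.

Marteau-Ferey, Bach and Rudi [1] proved that $\widetilde O(1+R\|x_\lambda^\star\|)$ systems suffice, where $x^\star_\lambda$ solves (1) and $R$ is the generalized self-concordance constant of $f$. In their analysis, the spectrum of the data reduces the cost of a step but not the number of steps. We show that it controls both. Define
$$\Sigma=\frac an\sum_{i=1}^nw_iw_i^\top,\qquad \mathsf{df}_\mu=\operatorname{Tr}\big(\Sigma(\Sigma+\mu I)^{-1}\big),\qquad \kappa=1+\frac{\operatorname{Tr}\Sigma}{\lambda},$$
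and
$$\mathsf k_\lambda=\min_{\mu\ge\lambda}\Big\{\mathsf{df}_\mu+\frac\mu\lambda\Big\}.$$
The choices $\mu=\lambda$ and $\mu=\lambda\sqrt\kappa$ give $\mathsf k_\lambda\le\min\{1+\mathsf{df}_\lambda,\,2\sqrt\kappa\}$. For eigenvalues of order $j^{-\alpha}$ with $\alpha>1$, $\mathsf k_\lambda$ is polynomially smaller than both of these bounds.

**Contributions.**

(a) We solve (1) in $\widetilde O(\sqrt{\mathsf k_\lambda})$ approximate Newton steps (Theorem 1). No self-concordance assumption is needed, and each linear system has effective dimension at most $\mathsf k_\lambda$.

(b) Given an eigendecomposition of $\Sigma$, we obtain $\widetilde O\big(\sqrt{1+m+\operatorname{eig}_{m+1}(\Sigma)/\lambda}\big)$ steps for every $m$ (Theorem 2). Thus $m$ outlying eigenvalues cost an additive $\sqrt m$.

(c) For kernel methods with capacity exponent $\alpha$, we obtain $\widetilde O(\lambda^{-1/(2+2\alpha)})$ steps without any assumption on the target function (Corollary 2).

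The results cover linear models with scalar losses, the class for which [1] derives a running time from its main theorem. They do not cover softmax regression or arbitrary generalized self-concordant functions. The logarithmic factors are large, and we claim neither practical speed nor a matching lower bound.

### 1.1 Comparison to related work

**Quadratic problems.** Conjugate gradients handle $m$ outlying eigenvalues at an additive cost of $m$ iterations [2]. The proof uses polynomial approximation, which requires a constant Hessian.

**Generalized self-concordant problems.** This class was introduced by Bach [3]. Carmon et al. [4] and Doikov [5] improved the dependence on the solution to $\widetilde O((R\|x^\star_\lambda\|)^{2/3})$. The exponent is optimal for ball optimization oracles [4]. Our scheme lies outside that model, since it keeps one dual variable per observation. Adil, Bullins and Sachdeva [6] and Ene, Nguyen and Vladu [7] obtain, respectively, $\widetilde O(n^{1/3})$ and $\widetilde O(d^{1/3})$ steps times an $\ell_\infty$ diameter.

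**Interior-point methods.** These use $\widetilde O(\sqrt n)$ iterations for empirical risk minimization [8, 9], and $\widetilde O(\sqrt d)$ for linear programs by the work of Lee and Sidford [10]. Liu et al. [11] exploit spectral decay by calling an interior-point solver inside an accelerated method. Nesting cannot give our bound. Even an inner solver with $\sqrt{\mathsf{df}_\mu}$ steps would give a total of $\sqrt{\mathsf{df}_\mu}\cdot\sqrt{\mu/\lambda}$, which is smallest at $\mu=\lambda$.

The table compares step counts up to logarithms. Its last column assumes bounded features, eigenvalues $O(j^{-\alpha})$, and the worst-case norm $\|x^\star_\lambda\|\asymp\lambda^{-1/2}$.

| Method | Steps | In terms of $\lambda$ |
|---|---|---|
| Decreasing regularization [1] | $R\lVert x^\star_\lambda\rVert$ | $\lambda^{-1/2}$ |
| Accelerated Newton [4, 5] | $(R\lVert x^\star_\lambda\rVert)^{2/3}$ | $\lambda^{-1/3}$ |
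| Interior point [8, 9] | $\sqrt n$ | grows with $n$ |
| Theorem 1 | $\sqrt{\mathsf k_\lambda}$ | $\lambda^{-1/(2+2\alpha)}$ |

**First-order algorithms for finite sums.** For bounded features, accelerated variance reduction [12] takes $\widetilde O((n+\sqrt{n/\lambda})d)$ time. This method and that of [9] can be faster than ours in sequential time when $n$ is very large.

**Ideas we borrow.** Our outer iteration is Peaceman–Rachford splitting [13]. Barriers and smoothing have been placed inside such iterations before [14, 15]. Tying weights to leverage scores, and following noisy estimates of those scores, is due to Lee and Sidford [10]. The estimates use the random projections of Spielman and Srivastava [16]. Our centering condition is the stationarity condition of Gaussian variational inference [17], and our damped correction resembles its natural-gradient update [18]. The new ingredient is an energy estimate that charges the Newton steps to the contraction of the splitting iteration.

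## 2 Background: approximate Newton steps and generalized self-concordance

We assume $|\ell_i'|\le G\sqrt a$ for some $G>0$. For the logistic loss, $a=1/4$ and $G=2$. If the derivatives are unbounded, clip them at the level $\max_i\{|\ell_i'(0)|+a\|w_i\|\|\nabla f(0)\|/\lambda\}$. This leaves $x^\star_\lambda$ unchanged, and our proof bounds the distance to $x^\star_\lambda$. Terms with $w_i=0$ are constant and are ignored.

**Definition 1 (step).** An *approximate Newton step* takes a vector $g$ and a matrix $\mathbf H=\frac an\sum_ih_iw_iw_i^\top+\mu I$, with $h\in[0,1]^n$ and $\mu\ge\lambda$. It returns $z$ such that
$$\|z-\mathbf H^{-1}g\|_{\mathbf H}\le\tfrac17\|\mathbf H^{-1}g\|_{\mathbf H}.$$
A step may also use $O(1)$ products with the data matrix or its transpose, and $O(n+d)$ scalar operations. These include evaluating functions that depend on a single loss $\ell_i$.

This is the relative approximation used in [1]. With sketching, the linear system takes $\widetilde O(nd+d\,\mathsf{df}_\mu^2+\mathsf{df}_\mu^3)$ time [1, Lemma 1].

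**Generalized self-concordance.** The function $f$ is generalized self-concordant with constant $R$ if $\nabla^3f(x)[h,k,k]\le R\|h\|\,\nabla^2f(x)[k,k]$ for all $x,h,k$. The Dikin ellipsoid of [1] is the set where
$$\|\nabla f_\lambda(x)\|_{\nabla^2f_\lambda(x)^{-1}}\le\sqrt\lambda/(7R).$$
From any point in it, $\lceil\log_2\sqrt{1\vee\lambda/(R^2\epsilon)}\rceil$ steps give error at most $\epsilon$ [1, Lemma 2]. Theorem 1 of [1] enters this set in $O\big((1+R\|x^\star_\lambda\|)\log(2+R\|\nabla f(0)\|/\lambda)\big)$ steps. This is the count we improve.

## 3 Globally convergent scheme with adaptive smoothing

Each iteration solves a proximal problem whose regularization is much larger than $\lambda$. We smooth each loss at its own radius, chosen so that Newton's method can move from one proximal problem to the next. The overall smoothing level decreases geometrically.

**Parameters.** For $\epsilon>0$ and $\delta\in(0,1)$, write $\mathsf k=\mathsf k_\lambda$ and set
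$$\Lambda=C_0\log\frac{2nd\kappa(1+G^2/\epsilon)}{\delta},\qquad \iota=e^{-\Lambda},\qquad \tau=\frac{1}{\Lambda^{10}\sqrt{\mathsf k}},\qquad q=\frac{1-\tau}{1+\tau}.$$
Here $C_0$ is a sufficiently large absolute constant. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute and independent of $C_0$. We may therefore assume that $\Lambda$ exceeds any given constant, and that each polynomial in $n,d,\kappa,\mathsf k,\Lambda,G^2/\epsilon,1/\delta$ occurring below is at most $\iota^{-1/8}$.

**Preliminary results: smoothed proximal problems.** Let $A$ have rows $A_i=\sqrt{a/(n\lambda)}\,w_i$, and let $\varphi_i(u)=\frac1n\ell_i(\sqrt{n/a}\,u)$. Then $f_\lambda(x)=F(\sqrt\lambda x)$, where
$$F(z)=\sum_i\varphi_i(A_i^\top z)+\tfrac12\|z\|^2.$$
Each $\varphi_i'$ is 1-Lipschitz and bounded by $G/\sqrt n$. Put $B=\tau A$. Since $\lambda/\tau^2$ exceeds the minimizing $\mu$ in the definition of $\mathsf k$,
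$$\operatorname{Tr}\big(B^\top B(I+B^\top B)^{-1}\big)\le\mathsf k,\qquad \|B\|_F^2\le\kappa.\tag{2}$$

Define $p_i:\mathbb R\to\mathbb R$ by
$$p_i\big(\tau u+(1-\tau)\varphi_i'(u)\big)=\varphi_i'(u).$$
It is nondecreasing, 1-Lipschitz and bounded by $G/\sqrt n$. With $g\sim\mathcal N(0,1)$, its smoothing at radius $\sigma>0$ is
$$P_i(v,\sigma)=\mathbb E\,\tilde p_i(v+\sigma g),\qquad \tilde p_i(v)=\iota v+(1-2\iota)p_i(v).$$

Given an *input* $\omega=(c,b)\in\mathbb R^d\times\mathbb R^n$ and *radii* $\sigma\in(0,\infty)^n$, the associated *state* is the solution of
$$z+B^\top y=c,\qquad v=Bz+b,\qquad y_i=P_i(v_i,\sigma_i).\tag{3}$$
Equivalently, $z$ minimizes a strongly convex function $\Gamma$ with gradient $z+B^\top P(Bz+b,\sigma)-c$. Its Hessian is
$$H=I+B^\top\operatorname{diag}(h)B,\qquad h_i=\partial_vP_i(v_i,\sigma_i)\in(0,1).$$
Up to scaling, this is a matrix of Definition 1 with $\mu=\lambda/\tau^2$. We write $J_\sigma(\omega)=\zeta=(z,y)$.

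Let $\Delta$ denote the increment between two states. Their *energy* is
$$\mathcal E:=\langle\Delta\zeta,\Delta\omega-\Delta\zeta\rangle=\sum_i\Delta y_i(\Delta v_i-\Delta y_i)=\tfrac14\big(\|\Delta\omega\|^2-\|2\Delta\zeta-\Delta\omega\|^2\big),\tag{4}$$
where the middle expression follows from (3). For equal radii we have $\mathcal E\ge0$, so $J_\sigma$ and $2J_\sigma-I$ are nonexpansive. Any point $z$ solves (3) exactly for the input $(c+\nabla\Gamma(z),b)$. Hence
$$\big\|J_\sigma(\omega)-\big(z,P(Bz+b,\sigma)\big)\big\|\le\|\nabla\Gamma(z)\|.\tag{5}$$

**Following a moving input.** The *centering error* of a state at level $s>0$ is $\|\eta\|_\infty$, where
$$\eta_i=\log\frac{\sigma_i}{s\|B_i\|_{H^{-1}}}.$$
The next lemma, proved in Appendix B, says that moving a centered state is expensive only when the energy of the move is large.

**Lemma 1 (tracking).** *Take a computed state with input $\omega$ and centering error $\eta_0\le1/(2\Lambda)$ at level $s$. Let $\|\xi\|^2\le5s^2/\tau$. With probability at least $1-\iota^{3/4}$, the procedure* Track *computes a state with input $\omega+\xi$ such that, for some integer $S\ge1$:*

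1. *its centering error at level $e^{-\tau/8}s$ is at most $\max\{\eta_0,2\Lambda^{-2}\}+\iota^{1/4}$;*
2. *the procedure uses $O(\Lambda^{17}S)$ steps;*
3. *the energy between the two states is at least $\big(\tfrac18\Lambda^{-24}(S-1)-1\big)s^2$.*

> **Proposed scheme**
>
> Start with $\omega_0=0$, $s_0=\Lambda^3\kappa G$ and $\sigma_i=s_0\|B_i\|$. Compute the state $\zeta_0$.
>
> For $t=0,\dots,T-1$, where $T=\lceil16\Lambda/\tau\rceil$:
>
> 1. Set $\omega_{t+1}=q(2\hat\zeta_t-\omega_t)$, where $\hat\zeta_t$ is the computed value of $\zeta_t$, accurate to $\tau s_t$.
> 2. Set $s_{t+1}=e^{-\tau/8}s_t$.
> 3. Call Track with $\xi=\omega_{t+1}-\omega_t$ to obtain new radii and $\zeta_{t+1}$.
>
> Return $\hat x=-\lambda^{-1/2}A^\top\hat y_T$.

**Theorem 1.** *With probability at least $1-\delta$, the scheme returns $\hat x$ with $f_\lambda(\hat x)-f_\lambda(x^\star_\lambda)\le\epsilon$ after*
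$$\sqrt{\mathsf k_\lambda}\cdot\Lambda^{O(1)}$$
*approximate Newton steps. Every linear system has a regularization $\mu$ with $\mathsf{df}_\mu\le\mathsf k_\lambda$.*

The proof is in Appendix C. It gives the exponent 52 for $\Lambda$, which we have not optimized. With sketching, the running time is $\widetilde O\big(\sqrt{\mathsf k_\lambda}\,(nd+d\,\mathsf k_\lambda^2)\big)$. This time bound treats the one-dimensional integrals $P_i$ and $\partial_vP_i$ as unit-cost operations. The number of linear systems does not depend on how they are evaluated.

**Corollary 1.** *Suppose $f$ is also generalized self-concordant with constant $R$. With probability at least $1-\delta$, error $\epsilon$ is reached in*
$$\widetilde O(\sqrt{\mathsf k_\lambda})+\Big\lceil\log_2\sqrt{1\vee\lambda/(R^2\epsilon)}\Big\rceil$$
*steps, where the first term does not depend on $\epsilon$.*

**Proof.** Apply Theorem 1 with precision $\lambda/(98\kappa R^2)$. Since $f_\lambda$ is $\lambda\kappa$-smooth, $\|\nabla f_\lambda(\hat x)\|\le\lambda/(7R)$. So $\hat x$ lies in the Dikin ellipsoid. ∎

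**Remark 1.** When $\|x^\star_\lambda\|$ is small, the bounds of [1, 4, 5] can be better. Running one of those methods alongside ours attains the smaller count, up to a factor of two.

**Outlying eigenvalues.** Many small eigenvalues can inflate $\mathsf{df}_\mu$. Moving them to the linear part of the splitting removes this effect.

**Theorem 2.** *Suppose an eigendecomposition of $\Sigma$ is given. For any $0\le m\le d$, a variant of the scheme reaches error $\epsilon$ with probability at least $1-\delta$ in*
$$\sqrt{1+m+\operatorname{eig}_{m+1}(\Sigma)/\lambda}\cdot\Lambda^{O(1)}$$
*steps, where $\operatorname{eig}_{d+1}=0$. Its variable linear systems involve only the $m$ leading principal components of the data.*

## 4 Application to the non-parametric setting: kernel methods

Let $\mathbf K$ be the kernel matrix of the data. As in [1, Section 4], restrict the predictor to the span of $M$ Nyström points. The problem then has the form (1) with $d=M$, and a product with the data matrix costs $O(nM+M^2)$ operations and kernel evaluations.

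**Corollary 2.** *Suppose $\operatorname{eig}_j(a\mathbf K/n)=O(j^{-\alpha})$ for a fixed $\alpha>1$, and $\lambda\le1$. For any labels and any Nyström points, the projected problem is solved to error $\epsilon$, with probability at least $1-\delta$, in $\widetilde O(\lambda^{-1/(2+2\alpha)})$ steps.*

**Proof.** The Gram matrix of the projected features is dominated by $\mathbf K$, so $\mathsf{df}_\mu=O(\mu^{-1/\alpha})$. Taking $\mu=\lambda^{\alpha/(1+\alpha)}$ gives $\mathsf k_\lambda=O(\lambda^{-1/(1+\alpha)})$. ∎

The step count in [1, Theorem 4] is proportional to the Hilbert norm of the optimal predictor. Corollary 2 is an optimization guarantee that also applies when this norm is large or infinite.

## Organization of the Appendix

- **A. Main results on smoothed scalar losses.** Four inequalities for a single observation.
- **B. Results on the tracking procedure.** The definition of Track and the proof of Lemma 1.
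- **C. Proof of bounds for the globalization scheme.** The proofs of Theorems 1 and 2.

## A Main results on smoothed scalar losses

We drop the index $i$. A *point* is a pair $(v,\sigma)$, with $y=P(v,\sigma)$ and $h=\partial_vP(v,\sigma)$. The energy between two points is $\Delta y(\Delta v-\Delta y)$.

**Lemma 2.**

*(a) We have $\sigma|\partial_vh|+\sigma|\partial_\sigma h|+|\partial_\sigma P|\lesssim\Lambda h(1-h)$. In particular, a move with $r=|\Delta v|+|\Delta\sigma|\le\sigma/2$ multiplies $h$ and $1-h$ by $\exp(O(\Lambda r/\sigma))$.*

*(b) For two points with $\sigma'/\sigma\in[\frac12,2]$, let $\rho=\Delta y(\Delta v-\Delta y)+\Delta(\sigma h)\Delta\sigma$. Then*
$$(\Delta(\sigma h))^2\lesssim\Lambda(h+h')\rho.$$

*(c) If $\Delta\sigma=0$, then $\sigma|\Delta y-h\Delta v|\lesssim\Lambda\,\Delta y(\Delta v-\Delta y)$, with $h$ taken at either endpoint.*

*(d) Take three points $0,1,2$ with $\sigma^0=\sigma^1=\sigma$ and $r=|v^2-v^1|+|\sigma^2-\sigma^1|\le\sigma/\Lambda^3$. Their energies satisfy*
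$$\mathcal E_{02}\ge\tfrac12\mathcal E_{01}-C\Lambda^2h^1r^2.$$

**Proof.** Let $\pi=\tilde p'(v+\sigma g)$, which lies in $[\iota,1-\iota]$ almost surely. Then
$$h=\mathbb E\pi,\qquad \partial_\sigma P=\sigma\partial_vh=\mathbb E[\pi g],\qquad \sigma\partial_\sigma h=\mathbb E[\pi(g^2-1)].$$
Splitting at $g^2=4\Lambda$ gives $\mathbb E[\pi g^2]\le4\Lambda h+C\iota\lesssim\Lambda h$. Likewise $\mathbb E[(1-\pi)g^2]\lesssim\Lambda(1-h)$.

(a) Both $g$ and $g^2-1$ have mean zero, so $\pi$ may be replaced by $\pi-1$ in the last two formulas. Both are bounded in absolute value by $1+g^2$. The two moment bounds give the claim.

(b) Follow the segment between the points, parametrized by $[0,1]$. Put $V=\Delta v+g\Delta\sigma$ and $\psi=\sigma h$. Then $\dot y=\mathbb E[\pi V]$ and $\dot\psi=\mathbb E[\pi Vg]$. By Jensen's inequality,
$$\rho\ge\int_0^1\varrho,\qquad \varrho:=\mathbb E[\pi V^2]-(\mathbb E[\pi V])^2.$$
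Since $\pi\ge\pi^2$, we have $\varrho\ge\operatorname{Var}(\pi V)\ge\dot\psi^2$. Cauchy–Schwarz also gives
$$\varrho\ge(1-h)\mathbb E[\pi V^2],\qquad \dot\psi^2\le\mathbb E[\pi g^2]\,\mathbb E[\pi V^2].$$
Use $\varrho\ge\dot\psi^2$ when $h\ge\frac12$, and the last display otherwise. In both cases $\dot\psi^2\lesssim\Lambda h\varrho$. Integrating gives $(\Delta\sqrt\psi)^2\lesssim\Lambda\rho/\sigma$. Now multiply by $(\sqrt\psi+\sqrt{\psi'})^2\lesssim\sigma(h+h')$.

(c) Here $\varrho=h(1-h)(\Delta v)^2$, so (a) gives $\sigma|\dot h||\Delta v|\lesssim\Lambda\varrho$. Moreover $|\Delta y-h\Delta v|\le|\Delta v|\int_0^1|\dot h|$.

(d) Let $X$ and $X'$ be the increments of $y$ and $v-y$ from point 0 to point 1. They have the same sign, and $\mathcal E_{01}=XX'$. Write $h=h^1$. By (a), the further increments from 1 to 2 are $O(\Lambda hr)$ and $O(\Lambda(1-h)r)$. Thus
$$\mathcal E_{02}\ge\mathcal E_{01}-C\Lambda r\big((1-h)|X|+h|X'|\big)-C\Lambda^2hr^2.$$
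Part (c) gives
$$(1-h)|X|+h|X'|\le|(1-h)X-hX'|+2\sqrt{hXX'}\lesssim\Lambda\mathcal E_{01}/\sigma+\sqrt{h\mathcal E_{01}}.$$
The claim follows from $r\le\sigma/\Lambda^3$ and Young's inequality. ∎

## B Results on the tracking procedure

Track covers the segment from $\omega$ to $\omega+\xi$ in *stages*. A stage first moves the input with the radii frozen, then adjusts the radii.

**Notation.** In B.1–B.3, fix the state at the start of a stage and call it state 0. Let $\omega$ be its input, $s$ its level and $H_0$ its Hessian. Assume its centering error is at most $1/\Lambda$, and that $\xi=(\xi_c,\xi_b)$ satisfies $\|\xi\|^2\le6s^2/\tau$.

Put $u_i=H_0^{-1/2}B_i$. For vectors $D,x$, positive weights $h$ and a symmetric matrix $Y$, define
$$\mathcal U(D)=\sum_iD_iu_iu_i^\top,\qquad \|x\|_h^2=\sum_ih_i\|u_i\|^2x_i^2,$$
$$Q_i(Y)=\frac{u_i^\top Yu_i}{\|u_i\|^2},\qquad N_i(Y)=\frac{\|Yu_i\|}{\|u_i\|}.$$
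We have $|Q_i(Y)|\le N_i(Y)\le\|Y\|$ and $\mathcal U(h^0)\preceq I$. Moreover,
$$\|N(Y)\|_h^2\le\|\mathcal U(h)\|\,\|Y\|_F^2,\qquad \|\mathcal U(D)\|_F^2\le\|\mathcal U(h)\|\,\|D/h\|_h^2.\tag{6}$$
The first bound holds because its left side is $\operatorname{Tr}(Y^2\mathcal U(h))$. The second follows by applying Cauchy–Schwarz to $\langle\mathcal U(D),Y\rangle=\sum_iD_i\|u_i\|^2Q_i(Y)$.

Call a state *regular* if
$$\max_i\Big|\log\frac{\sigma_i}{s\|u_i\|}\Big|\le\frac2\Lambda,\qquad \|\mathcal U(h-h^0)\|\le\frac1\Lambda.$$
For such a state, $H\preceq2H_0$. Together with (2), this gives
$$\|\mathcal U(h)\|\le1+1/\Lambda,\qquad \|\mathbf 1\|_h^2\le2\operatorname{Tr}(I-H^{-1})\le2\mathsf k.\tag{7}$$

### B.1 Main technical results

**Lemma 3 (energy inequality).** *Take two regular states with $\Delta\log\sigma=Q(Y)+e$. Let $M=\mathcal U(\Delta h)$, and let $\bar h$ be the average of their weights. Then*
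$$\frac{\mathcal E}{s^2}\ge\frac c\Lambda\|M\|_F^2-\langle M,Y\rangle-\frac54\|Y\|_F^2-C\Lambda\|e\|_{\bar h}^2.$$

**Proof.** Put $x=\Delta\log\sigma$ and $\chi=\|\Delta h/\bar h\|_{\bar h}$. With $\bar\sigma$ the average radius, $\Delta(\sigma h)=\bar\sigma\Delta h+\bar h\Delta\sigma$. Regularity gives
$$\bar\sigma_i=(1+O(\Lambda^{-1}))s\|u_i\|,\qquad \Delta\sigma_i=(1+O(\Lambda^{-1}))s\|u_i\|x_i.$$
Lemma 2(b) therefore implies $\chi^2\lesssim\Lambda s^{-2}\sum_i\rho_i+\|x\|_{\bar h}^2$. By Cauchy–Schwarz,
$$\frac1{s^2}\sum_i\Delta(\sigma_ih_i)\Delta\sigma_i\le\langle M,Y\rangle+\chi\|e\|_{\bar h}+\frac C\Lambda\chi\|x\|_{\bar h}+\Big(1+\frac C\Lambda\Big)\|x\|_{\bar h}^2.$$
Since $\mathcal E=\sum_i\rho_i-\sum_i\Delta(\sigma_ih_i)\Delta\sigma_i$, Young's inequality yields
$$\frac{\mathcal E}{s^2}\ge\frac c\Lambda\chi^2-\langle M,Y\rangle-\Big(1+\frac C\Lambda\Big)\|x\|_{\bar h}^2-C\Lambda\|e\|_{\bar h}^2.$$
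Finally, (6) and (7) give $\|M\|_F\lesssim\chi$ and $\|x\|_{\bar h}^2\le\frac65\|Y\|_F^2+C\|e\|_{\bar h}^2$. ∎

For $\gamma\in[0,1]$, let state 1 have input $\omega+\gamma\xi$ and the frozen radii $\sigma^0$. Write $\mathcal E(\gamma)$ for the energy between states 0 and 1. Define a threshold and a predictor:
$$\theta=\Lambda^{-9},\qquad z_{\rm pred}=z^0+\gamma H_0^{-1}\big(\xi_c-B^\top\operatorname{diag}(h^0)\xi_b\big).$$

**Lemma 4 (local solves).** *Suppose $\mathcal E(\gamma)\le2\theta^2s^2$.*

*(a) We have $\|\mathcal U(h^1-h^0)\|_F^2\lesssim\Lambda\mathcal E(\gamma)/s^2$ and $\|z^1-z_{\rm pred}\|_{H_0}\lesssim\Lambda\mathcal E(\gamma)/s$.*

*(b) Let $\|x\|_\infty+\|x\|_{h^1}\le\Lambda^{-5}$. The state with input $\omega+\gamma\xi$ and radii $\sigma_i=e^{x_i}\sigma_i^0$ is regular. Its displacements $r_i=|v_i-v_i^1|+|\sigma_i-\sigma_i^0|$ satisfy*
$$r_i\le\sigma_i^0/\Lambda^3,\qquad \sum_ih_i^1r_i^2\lesssim\Lambda^2s^2\|x\|_{h^1}^2.$$
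*From $z_{\rm pred}$, the iteration $z\leftarrow z-H_0^{-1}\nabla\Gamma(z)$ with $\frac17$-approximate solves at least halves the $H_0$-distance to this state at every step.*

**Proof.** (a) Let $M=\mathcal U(h^1-h^0)$, $\bar h=(h^0+h^1)/2$ and $\chi=\|(h^1-h^0)/\bar h\|_{\bar h}$. Lemma 2(b) gives $\chi^2\lesssim\Lambda\mathcal E(\gamma)/s^2$, so $\chi\le1$. By (6), $\|M\|_F^2\le(1+\|M\|_F)\chi^2$. Hence $\|M\|_F\le2\chi$.

Subtracting the equations (3) for the two states gives
$$H_0(z^1-z_{\rm pred})=-\sum_iB_i(\Delta y_i-h_i^0\Delta v_i).$$
Apply the triangle inequality in the $H_0^{-1}$-norm, the bound $\|u_i\|\le2\sigma_i^0/s$, and Lemma 2(c).

(b) We have $|B_i^\top(z-z^1)|\le2\sigma_i^0\|z-z^1\|_{H_0}/s$. By part (a) and Lemma 2(a), the Hessian of the new $\Gamma$ lies between $(1-C/\Lambda)H_0$ and $(1+C/\Lambda)H_0$ on the ball $\|z-z^1\|_{H_0}\le s/\Lambda^2$.

Changing the radii changes $P_i(v_i^1,\cdot)$ by $O(\Lambda h_i^1s\|u_i\||x_i|)$. Since $\|\mathcal U(h^1)\|\le2$, this gives
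$$\|\nabla\Gamma(z^1)\|_{H_0^{-1}}\lesssim\Lambda s\|x\|_{h^1}.$$
By strong convexity on the ball, the minimizer is within $O(\Lambda s\|x\|_{h^1})=O(s\Lambda^{-4})$ of $z^1$. Both displacement bounds follow. Lemma 2(a) then gives $h=(1+O(\Lambda^{-2}))h^1$, which proves regularity.

The predictor is also within $O(s\Lambda^{-4})$ of the minimizer. The iterates therefore stay in the ball and contract by a factor $\frac17+O(\Lambda^{-1})$. ∎

**Numerical precision.** The algorithm stores $(\omega,s,\sigma)$, and the analysis always refers to the exact state they define. Solver errors therefore do not accumulate from one stage to the next.

For any fixed $C$, Lemma 4 computes $z$ to $H_0$-distance $\iota^Cs$ in $O(\Lambda)$ steps. Up to factors of at most $\iota^{-1}$, this determines $y$ to the same accuracy and $h$ to relative error $\iota^C$. Iterative refinement likewise solves a system in $H_0$ to relative error $\iota^C$ in $O(\Lambda)$ steps. We use this precision throughout, and each use of a computed value below has an explicit tolerance.

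**Lemma 5 (one-sided estimates).** *Let $Y=\mathcal U(D)$ with $\|D\|_\infty\le1$, and let $\varsigma\in\{\pm1\}^n$. In $O(\Lambda^{14})$ steps one can compute $\operatorname{Est}(Y)\in\mathbb R^n$ such that, with probability at least $1-\iota$, for all $i$,*
$$\operatorname{Est}_i(Y)=Q_i(Y)+\varsigma_io_i,\qquad \Lambda^{-6}N_i(Y)\le o_i\le3\Lambda^{-6}N_i(Y)+\iota.$$
*With the same cost and probability, one can estimate every $\eta_i$ of state 0 within $\Lambda^{-2}$.*

**Proof.** For independent standard Gaussian vectors $g',g''$, the vector $\hat g=g'+B^\top\operatorname{diag}(h^0)^{1/2}g''$ equals $H_0^{1/2}g$ with $g$ standard Gaussian. Two solves give
$$BH_0^{-1}\hat g=(u_i^\top g)_i,\qquad BH_0^{-1}B^\top\operatorname{diag}(D)BH_0^{-1}\hat g=(u_i^\top Yg)_i.$$
Average squares and products over $O(\Lambda^{13})$ fresh samples. By chi-square concentration and polarization, this estimates $\|u_i\|^2$ and $\|Yu_i\|^2$ to relative error $\Lambda^{-6}/10$. It also estimates $u_i^\top Yu_i$ to error $\Lambda^{-6}\|u_i\|\|Yu_i\|/10$. These bounds hold for all $i$, and all samples have norm at most $\iota^{-1}$, with probability at least $1-\iota$.

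The resulting ratios satisfy $|\hat Q_i-Q_i|\le\frac14\Lambda^{-6}N_i$ and $|\hat N_i-N_i|\le N_i/10$. Return $\hat Q_i+\varsigma_i(2\Lambda^{-6}\hat N_i+\iota/2)$.

Numerical errors perturb the $i$-th entries above by at most $\iota^2\|u_i\|$, which the term $\iota/2$ absorbs. The estimate of $\|u_i\|$ also gives $\eta_i$. ∎

### B.2 One stage

Let $K=\lceil\tau^{-3}\rceil$, $\beta=\Lambda^{-2}$ and $\bar\jmath=\lceil4\Lambda^3\rceil$. Stage lengths $\gamma$ are multiples of $1/K$.

**Moving the input.** To test a length $\gamma$, run $O(\Lambda)$ iterations of Lemma 4 with the radii frozen. Accept if $\|\nabla\Gamma\|\le\iota s$ and the computed energy is at most $\theta^2s^2$. By (5) and Lemma 4:

- acceptance implies $\mathcal E(\gamma)\le2\theta^2s^2$;
- rejection implies $\mathcal E(\gamma)\ge\theta^2s^2/2$.

First test the whole remaining length, and use it if it is accepted. Otherwise bisect, treating 0 as accepted, to find an accepted $\gamma$ for which $\gamma+1/K$ is rejected. This takes $O(\Lambda)$ tests.

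By the last expression in (4), $\mathcal E(\cdot)$ is $\|\xi\|^2$-Lipschitz on $[0,1]$. Also $\|\xi\|^2/K\le\theta^2s^2/4$. Consequently every stage except the last satisfies
$$\mathcal E(\gamma)\ge\theta^2s^2/4.\tag{8}$$
In particular, all stages have $\gamma\ge1/K$.

**Adjusting the radii.** Choose $\varsigma_i$ opposite to the sign of the estimate of $\eta_i$ at state 0. Start from state 1 and $D^1=0$. For $j=1,\dots,\bar\jmath-1$, set
$$Z^j=\mathcal U(h^j-h^0-D^j),\qquad Y^j=-\tfrac\beta2Z^j,\qquad D^{j+1}=D^j+\beta(h^j-h^0-D^j),$$
$$\log\sigma^{j+1}=\log\sigma^j+\operatorname{Est}(Y^j)-\mathbb 1_{j=1}\tfrac{\gamma\tau}8\mathbf 1.$$
Then compute state $j+1$, with input $\omega+\gamma\xi$ and radii $\sigma^{j+1}$. The matrices $Z^j$ and $Y^j$ are never formed. The stage returns state $\bar\jmath$ at level $e^{-\gamma\tau/8}s$. It uses $O(\Lambda^{17})$ steps in total.

### B.3 Analysis of a stage

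**Proposition 1.** *Suppose all estimates succeed. Let $\eta'$ be the centering vector of the returned state, and let $\mathcal E'$ be its energy relative to state 0. Then*
$$\|\eta'\|_\infty\le\max\{\|\eta\|_\infty,2\Lambda^{-2}\}+C\sqrt\iota,\qquad \mathcal E'\ge\Lambda^{-6}\mathcal E(\gamma)-\gamma^2s^2.$$

**Proof.** Put $\vartheta=\gamma\tau\sqrt{\mathsf k}=\gamma\Lambda^{-10}$ and $\mathsf m^2=\mathcal E(\gamma)/s^2+\vartheta^2$. Then $\iota^{1/4}\le\vartheta\le\mathsf m\le2\theta$. Define $Z^{\bar\jmath}$ by the same formula as the other $Z^j$.

**1. The adjustment converges.** We prove by induction that each state satisfies the hypothesis of Lemma 4(b), and that
$$\|Z^{j+1}\|_F^2\le(1-\beta/2)\|Z^j\|_F^2+C\Lambda^3\big(\iota^2\mathsf k+\mathbb 1_{j=1}\vartheta^2\big).\tag{9}$$
Lemma 4(a) gives $\|Z^1\|_F^2\lesssim\Lambda\mathsf m^2$. If (9) holds for the indices below $j$, then
$$\|Z^j\|_F\le C\Lambda^{3/2}\mathsf m\,e^{-\beta j/4}+\tfrac12\sqrt\iota,\qquad \sum_{l\le j}\|Y^l\|_F\lesssim\Lambda^{3/2}\mathsf m.\tag{10}$$
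By Lemma 5, (6) and (7), the vector $x=\log\sigma^{j+1}-\log\sigma^0$ then satisfies
$$\|x\|_\infty+\|x\|_{h^1}\le\Lambda^2\mathsf m\le\Lambda^{-5}.$$
So state $j+1$ is regular and can be computed.

States $j$ and $j+1$ have the same input, so their energy is $-\|\Delta\zeta\|^2\le0$. Apply Lemma 3 with $Y=Y^j$ and $M=\mathcal U(h^{j+1}-h^j)$. The error vector obeys
$$\|e\|_{\bar h}\lesssim\Lambda^{-6}\beta\|Z^j\|_F+\iota\sqrt{\mathsf k}+\mathbb 1_{j=1}\vartheta.$$
Multiplying the inequality of Lemma 3 by $4/\beta$ gives
$$2\|M\|_F^2+2\langle M,Z^j\rangle\le\tfrac54\beta\|Z^j\|_F^2+C\Lambda^3\|e\|_{\bar h}^2.$$
Since $Z^{j+1}=(1-\beta)Z^j+M$, it follows that
$$\|Z^{j+1}\|_F^2\le(1-\beta)(1+\beta/4)\|Z^j\|_F^2+C\Lambda^3\|e\|_{\bar h}^2.$$
This proves (9). In particular, $\|Z^{\bar\jmath}\|_F\le\sqrt\iota$.

**2. The total change of the radii.** From now on let $M=\mathcal U(h^{\bar\jmath}-h^0)$ and $Y=-M/2$. The update of $D^j$ gives $\sum_jY^j=Y+Z^{\bar\jmath}/2$. Let $o_i$ be the sum over $j$ of the offsets in Lemma 5. Then
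$$\log\sigma^{\bar\jmath}-\log\sigma^0=Q(Y)+e,\qquad e_i=\varsigma_io_i+\tfrac12Q_i(Z^{\bar\jmath})-\tfrac{\gamma\tau}8.\tag{11}$$
For the weights $h$ of any regular state, (6), (7) and (10) give
$$\|e\|_h\le\bar e:=C(\Lambda^{-4}\mathsf m+\vartheta).$$

**3. Centering.** The new Hessian is $H_0^{1/2}(I+M)H_0^{1/2}$, and $\|M\|\le\Lambda^{-7}$ by (10). We use the identity
$$(I+M)^{-1}=I-M+M(I+M)^{-1}M.$$
It shows that $\log\|B_i\|_{H^{-1}}$ changes by $Q_i(Y)+O(N_i(M)^2)$. Moreover,
$$N_i(M)^2\le\Lambda^{-7}\Big(2\sum_jN_i(Y^j)+\sqrt\iota\Big)\le\frac{2o_i}\Lambda+\sqrt\iota.$$
Since $\log s$ decreases by $\gamma\tau/8$, equation (11) yields
$$\eta_i'-\eta_i=\varsigma_i\big(1+O(\Lambda^{-1})\big)o_i+O(\sqrt\iota),\qquad 0\le o_i\le\Lambda^{-3}.$$
If $|\eta_i|>\Lambda^{-2}$, then $\varsigma_i$ has the sign opposite to $\eta_i$, so $|\eta_i'|\le|\eta_i|+C\sqrt\iota$. Otherwise $|\eta_i'|\le2\Lambda^{-2}$.

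**4. Energy.** Apply Lemma 3 to states 0 and $\bar\jmath$. Since $-\langle M,Y\rangle=2\|Y\|_F^2$,
$$\mathcal E'/s^2\ge\tfrac34\|Y\|_F^2-C\Lambda\bar e^2.$$
Next apply Lemma 2(d) to states $0$, $1$ and $\bar\jmath$, and sum over $i$. Lemma 4(b) and (11) give
$$\mathcal E'/s^2\ge\tfrac12\mathcal E(\gamma)/s^2-C\Lambda^4\big(\|Y\|_F^2+\bar e^2\big).$$
Combine these two inequalities with weights $1-\Lambda^{-5}$ and $\Lambda^{-5}$. The coefficient of $\|Y\|_F^2$ is nonnegative, so
$$\mathcal E'/s^2\ge\big(\tfrac12\Lambda^{-5}-C\Lambda^{-7}\big)\mathcal E(\gamma)/s^2-C\Lambda\vartheta^2.$$
This implies the stated bound. ∎

### B.4 Proof of Lemma 1

Run stages until the segment is covered, and let $S\le K$ be their number. All estimates succeed with probability at least $1-K\bar\jmath\,\iota\ge1-\iota^{3/4}$.

The level stays in $[e^{-\tau/8}s,s]$. The accumulated drift in Proposition 1 is at most $CK\sqrt\iota\le\iota^{1/4}$. Hence the standing assumptions hold at every stage, and claims 1 and 2 follow.

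Let stage $l$ have length $\gamma_l$, increment $\Delta_l\zeta$ and energy $\mathcal E_l'$. Since $\sum_l\gamma_l=1$, convexity gives $\|\sum_l\Delta_l\zeta\|^2\le\sum_l\|\Delta_l\zeta\|^2/\gamma_l$. Therefore the energy of the whole move satisfies
$$\mathcal E\ge\sum_l\frac{\mathcal E_l'}{\gamma_l}\ge\frac{\Lambda^{-6}\theta^2}{8}(S-1)s^2-s^2,$$
by Proposition 1 and (8). This is claim 3. ∎

## C Proof of bounds for the globalization scheme

### C.1 Proof of Theorem 1

**1. Initialization.** Gaussian integration by parts gives $h_i\le\iota+G/(\sqrt n\,\sigma_i)$ at every $v_i$. With the initial radii, it follows that at every $z$,
$$\|H-I\|\le\iota\kappa+G\sqrt\kappa/s_0\le2\Lambda^{-3}.$$
So gradient descent computes the initial state in $O(\Lambda)$ steps, and its centering error is at most $\Lambda^{-2}$. Inequality (5) at $z=0$ gives $\|\zeta_0\|\le(1+\|B\|)G$. Hence $\|\omega_1-\omega_0\|\le s_0$.

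**2. Number of steps.** Let $\xi_t=\omega_{t+1}-\omega_t$ and $\nu_t=\|\xi_t\|^2/s_t^2$, defining $\omega_{T+1}$ by the same update. We show by induction that $\nu_t\le5/\tau$ and that the centering error is at most $2\Lambda^{-2}+t\iota^{1/4}$. Lemma 1 then applies at every iteration, with total failure probability at most $T\iota^{3/4}\le\delta$.

The centering bound follows from claim 1 of Lemma 1. Let $\mathcal E_t$ and $S_t$ be the energy and the number of stages of the $t$-th call. By (4),
$$\|\xi_{t+1}\|\le q\sqrt{\|\xi_t\|^2-4\mathcal E_t}+4\tau s_t.$$
By convexity of the square and $1-q\ge\tau$, this implies
$$\|\xi_{t+1}\|^2\le q\big(\|\xi_t\|^2-4\mathcal E_t+s_t^2\big).$$
Since $(1+\tau)qe^{\tau/4}\le1$, claim 3 of Lemma 1 gives
$$(1+\tau)\nu_{t+1}\le\nu_t+5-\tfrac12\Lambda^{-24}(S_t-1).$$
This closes the induction. Summing over $t$ and using $\nu_0\le1$ gives $\sum_tS_t\lesssim\Lambda^{24}T$. The total number of steps is $O(\Lambda^{41}T)=O(\Lambda^{52}\sqrt{\mathsf k})$.

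**3. Precision.** Let $\bar z$ minimize $F$, and put $y_i^\star=\varphi_i'(A_i^\top\bar z)$. Then $\bar z=-A^\top y^\star$. With $v^\star=\tau A\bar z+(1-\tau)y^\star$, we have $p(v^\star)=y^\star$ and $\|v^\star\|\le\kappa G$.

Set $\zeta^\star=(z^\star,y^\star)$ with $z^\star=\bar z$, and $\omega^\star=(c^\star,b^\star)=(1-\tau)\zeta^\star$. Substitution shows that
$$z^\star+B^\top y^\star=c^\star,\qquad Bz^\star+b^\star=v^\star,\qquad q(2\zeta^\star-\omega^\star)=\omega^\star.\tag{12}$$

Let $\sigma$ be the final radii. We have $s_T\le\iota^2s_0\le\iota G$, and centering gives $\|\sigma\|\le2\sqrt\kappa\,s_T$. Thus
$$\|P(v^\star,\sigma)-y^\star\|\le\|\sigma\|+\iota\|v^\star-2y^\star\|\lesssim\kappa\iota G.$$
By (5) at $z^\star$, we get $\|J_\sigma(\omega^\star)-\zeta^\star\|\lesssim\kappa^2\iota G$.

The map $\mathcal T=q(2J_\sigma-I)$ is a $q$-contraction. It moves $\omega^\star$ by $O(\kappa^2\iota G)$, and it moves $\omega_T$ by at most $\|\xi_T\|+2\tau s_T\lesssim s_T/\sqrt\tau$. Therefore
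$$\|\omega_T-\omega^\star\|\le\frac{\|\mathcal T\omega_T-\omega_T\|+\|\mathcal T\omega^\star-\omega^\star\|}{1-q}\lesssim\tau^{-2}\kappa^2\iota G.$$
Since $J_\sigma$ is nonexpansive, the same bound holds for $\|\hat y_T-y^\star\|$. Finally, $F$ is $\kappa$-smooth and $\|A\|^2\le\kappa$, so
$$f_\lambda(\hat x)-f_\lambda(x^\star_\lambda)\le\tfrac12\kappa^2\|\hat y_T-y^\star\|^2\le C\tau^{-4}\kappa^6\iota^2G^2\le\epsilon.\qquad∎$$

### C.2 Proof of Theorem 2

Let $\Pi$ project onto the $m$ leading eigenvectors of $\Sigma$. Define $\tau$ using $\mathsf k=1+m+\operatorname{eig}_{m+1}(\Sigma)/\lambda$, and take $B=\tau A\Pi$. This matrix has rank at most $m$, so (2) holds. Lemma 1 used only (2) and the fact that the rows of $B$ are nonzero.

Rows with $B_i=0$ receive radius zero and are left out of Track. They do not affect $z$, and each adds a nonnegative term to the energy. So Lemma 1 remains valid.

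In the outer iteration, replace multiplication by $q$ with
$$L=(I-\Theta)(I+\Theta)^{-1},\qquad \Theta=\tau\operatorname{diag}\big(I,\ I+A(I-\Pi)A^\top\big).$$
The spectrum of $\Theta$ lies in $[\tau,\tau\mathsf k]\subset[\tau,1/\tau]$, so $\|L\|\le q$. By the Woodbury identity, applying $L$ takes $O(1)$ products with the data matrix and the given eigenvectors.

Set $\zeta^\star=(\Pi\bar z,y^\star)$ and $\omega^\star=(I-\Theta)\zeta^\star$. Explicitly,
$$c^\star=(1-\tau)\Pi\bar z,\qquad b^\star=(1-\tau)y^\star+\tau A(I-\Pi)\bar z.$$
The identities (12) then hold with $L$ in place of $q$. The proof in C.1 used only these identities and the norm bound on the linear map, so it applies unchanged. ∎
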